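\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bR{{\mathbb R}}
\def\bS{{\mathbb S}}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\bF{{\mathbb F}}
\def\cM{\mathcal{M}}
\def\cK{\mathcal{K}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\eps{\varepsilon}

\begin{document}

\title[Rectified kernel density estimators under log-loss]
{Rectified kernel density estimators under log-loss: a threshold at smoothness six}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kernel density estimator of high order takes negative values, so it must be rectified before it can be scored by log-loss. We ask whether the rectified estimator is optimal for this loss over H\"older densities that may vanish. On the sphere, and on every closed Riemannian manifold of dimension $d$, it attains the minimax rate $n^{-s/(s+d)}$ when the smoothness $s$ is less than $6$. When $s>6$, every rectified linear estimator misses this rate by a power of $n$. We find the best exponent available to such estimators for all $s$ and $d$, and show that spectral kernels attain it. The exponent saturates: on the two-dimensional sphere it equals $\min\{s/(s+2),3/4\}$. The same exponents hold for the squared Hellinger distance.
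\end{abstract}


\maketitle

\section{Introduction}

Many datasets leave large parts of their domain nearly empty. Strong earthquakes, for instance, gather along plate boundaries and are rare on the rest of the globe. A density estimate for such data is usually judged by the likelihood it gives to new observations, and this criterion is most sensitive exactly where the density is small.

Kernel density estimators built from the spectral calculus of an operator were developed on metric spaces by \citet{CGKPP}. \citet{CGW} bounded their pointwise mean squared error on H\"older classes, and \citet{GP} treated truncated versions. In their earthquake study, however, \citet{CGW} use a different estimator and a different loss from those of their theorems. Since their estimator $\hat f$ may be negative, they pass to the \emph{rectified} estimator $\max(10^{-3},\hat f)$, and they measure its out-of-sample \emph{log-loss}. This suggests the question that we answer here:

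\smallskip
\begin{center}
\emph{Can a rectified kernel estimator be optimal for log-loss?}
\end{center}
\smallskip

For the quadratic loss, correcting negativity is harmless; see \citet{Gajek}, \citet{HM} and \citet{GHU}. Log-loss behaves differently. \citet{Hall} showed that it is sensitive to the tails of the kernel, and \citet{Birge} found that Hellinger rates differ from quadratic rates if the densities are not bounded below. General information-theoretic methods give optimal estimators \citep{YB}, but they say nothing about kernels. The recent Kullback--Leibler bounds on manifolds of \citet{KN} assume regularity of the log-density, which excludes zeros.

Near zeros, the familiar threshold is smoothness two. Below it, the local averages of a non-negative function are controlled by its value, and above it they are not. This obstacle appears in \citet{PR} and \citet{HJWW}, and \citet{RSH} avoid it by imposing flatness conditions. We impose no such condition, and the threshold for our question turns out to be six.

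We work in the following setting.

\smallskip
I. $\cM$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$, with distance $\rho$ and normalized volume $\mu$. The operator $L$ is the non-negative Laplace--Beltrami operator.

\smallskip
II. The observations $X_1,\dots,X_n$ are independent with density $f$. A function $g\ge0$ incurs the losses
\begin{equation*}
D(f,g):=\int_\cM\Big(f\log\frac fg-f+g\Big)d\mu,\qquad
H^2(f,g):=\int_\cM\big(\sqrt f-\sqrt g\big)^2d\mu .
\end{equation*}
If $g$ is a density, then $D$ is the Kullback--Leibler divergence, that is, the excess log-loss. In general, the terms $-f+g$ charge $g$ for any mass added by rectification.

\smallskip
We establish three facts for H\"older densities of order $s$.

$(\alpha)$ For $s<6$, the rectified spectral estimator, with a suitable bandwidth and floor, attains the minimax rate $n^{-s/(s+d)}$ with no logarithmic loss.

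$(\beta)$ For $s>6$, every rectified linear estimator is suboptimal by a power of $n$. The kernel may be any measurable function, and the floor, an additive shift and a bounded normalization may all depend on the data.

$(\gamma)$ For all $s$ and $d$ we determine the best exponent of rectified linear estimators. It stops improving beyond a finite smoothness.

\smallskip
Linear estimators are known to be suboptimal over classes of inhomogeneous smoothness \citep{DJKP}. Here the smoothness is homogeneous, and the cause is the presence of zeros of even order. To our knowledge, neither the threshold nor the saturation has been observed before.

Section \ref{S:review} collects the background. Section \ref{S:main} states the results and proves the upper bound, Section \ref{S:lower} proves the lower bounds, and Section \ref{S:sphere} returns to the sphere.

\smallskip\noindent
\emph{Notation}: The letter $c$ stands for positive constants that may change from line to line. They may depend on $\cM$, $s$, the symbol and the numbers $m$ and $A$ below, but not on $n$, $h$ or $f$. The letter $p$ always denotes an even integer.

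\section{H\"older spaces, kernels and rectification: A review}\label{S:review}

\subsection{H\"older spaces}
Let $s>0$ and let $\ell$ be the largest integer strictly less than $s$. Following \citet{CGW}, put
$$\|f\|_{\dot\cH^s}:=\sup_{x\ne y}\frac{|L^{\ell/2}f(x)-L^{\ell/2}f(y)|}{\rho(x,y)^{s-\ell}},$$
and let $\bF^s(m)$ be the set of probability densities with $\|f\|_\infty\le m$ and $\|f\|_{\dot\cH^s}\le m$.

Write $C^\sigma_*=B^\sigma_{\infty\infty}$, $\sigma>0$, for the H\"older--Zygmund spaces. We need the following standard facts; see \citet{Triebel}, \citet[Chapter 13]{Taylor} and \citet{ET}.

\smallskip
(i) On any ball of radius $r$, a function $F\in C_*^\sigma(\bR^d)$ is uniformly within $c\|F\|_{C^\sigma_*}r^\sigma$ of a polynomial of degree at most $\sigma$.

(ii) Let $q$ be the integer with $q\le s<q+1$. Let $\phi\in C_c^\infty(\bR^d)$ have integral one and vanishing moments of orders $1,\dots,q$. If $\|F\|_{C_*^s}\le c$, $0<h\le1$ and $G=F*h^{-d}\phi(\cdot/h)$, then
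\begin{equation}\label{mollify}
\|F-G\|_\infty\le ch^s,\qquad \|G\|_{C^s_*}\le c,\qquad \|\nabla^{q+1}G\|_\infty\le ch^{s-q-1}.
\end{equation}

(iii) $L^{\ell/2}$ is an elliptic pseudodifferential operator of order $\ell$ \citep{Seeley}. Hence $\bF^s(m)$ is bounded in $C^s_*(\cM)$. In particular, for $0<\delta\le1$ it contains a $\delta$-net for the uniform norm with at most $\exp(c\delta^{-d/s})$ elements.

(iv) If $0<r\le1$ and $\|u\|_{C^j}\le cr^{s-j}$ for all integers $0\le j\le s+2$, then $\|u\|_{\dot\cH^s}\le c$. Indeed, interpolation gives $\|L^{\ell/2}u\|_{C_*^{\sigma-\ell}}\le cr^{s-\sigma}$ for $\ell<\sigma\le s+1$. If $s$ is not an integer, take $\sigma=s$. Otherwise take $\sigma=s\pm\frac12$ and use $\|v\|_{C^1}^2\le c\|v\|_{C_*^{1/2}}\|v\|_{C_*^{3/2}}$.

\subsection{Kernel density estimators}
A symbol $k\in C^\tau([0,\infty))$, with an integer $\tau>d+s$, is \emph{$s$-admissible} if $k(0)=1$, $k^{(\nu)}(0)=0$ for $1\le\nu\le\tau$, and
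$$|k^{(\nu)}(t)|\le c(1+t)^{-r_0},\qquad t\ge0,\quad 0\le\nu\le\tau,$$
for some $r_0>\tau+d$. Let $\cK_h$ be the symmetric kernel of $k(h\sqrt L)$ and set
$$\hat f_{n,h}(x):=\frac1n\sum_{i=1}^n\cK_h(x,X_i).$$
By Theorem 2.1 and Proposition 3.5 of \citet{CGW}, for $0<h\le1$ and $f\in\bF^s(m)$,
\begin{gather}
|\cK_h(x,y)|\le ch^{-d}\big(1+\rho(x,y)/h\big)^{-\tau},\qquad \int_\cM\cK_h(x,y)\,d\mu(y)=1,\label{decay}\\
\|\bE\hat f_{n,h}-f\|_\infty\le ch^s.\label{bias}
\end{gather}

\subsection{Rectified linear estimators}

\begin{definition}\label{D:rect}
Let $A\ge1$. The class $\cR_n(A)$ consists of the estimators
$$g(x)=\frac1Z\max\Big\{\eta,\ \frac1n\sum_{i=1}^nT(x,X_i)-\zeta\Big\},\qquad x\in\cM.$$
Here $T:\cM\times\cM\to\bR$ is any non-random measurable function, and $\eta\ge0$, $\zeta\in\bR$ and $Z\in[A^{-1},A]$ are any statistics not depending on $x$.
\end{definition}

The function $T$ may depend on $n$, $s$ and $m$. Thus we cover kernels of any order and shape, bandwidths varying with the location, orthogonal series and linear wavelet estimators. The corrections covered include a floor, the positive part, bounded renormalization, and the $L^2$ projection $(\hat f-\zeta)_+$ onto the set of densities.

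Put $\psi(u,v):=u\log(u/v)-u+v$. The inequality $\log t\le t-1$, applied to $t=\sqrt{v/u}$ and to $t=u/v$, gives
\begin{equation}\label{psi}
(\sqrt u-\sqrt v)^2\le\psi(u,v)\le (u-v)^2/v .
\end{equation}
In particular $H^2\le D$. Normalization can only decrease $D$, since
\begin{equation}\label{normalize}
D(f,g)=D(f,g/Z)+Z-1-\log Z\qquad\text{for } Z=\int_\cM g\,d\mu .
\end{equation}

\section{Density estimation under log-loss}\label{S:main}

We first define the exponent. Put $\gamma_0:=1$, $\gamma_p:=2p/(p+1)$ for $p\ge2$, and
$$\Gamma(t):=\max_{p=0,2,4,\dots}\Big\{\gamma_p+\frac{d-p}{t}\Big\},\qquad t>0.$$
The term with index $p$ is at least the term with index $p-2$ exactly when $t\ge t_p$, where $t_2:=6$ and $t_p:=(p^2-1)/2$ for $p\ge4$. These numbers increase. Setting $t_0:=0$, we see that
\begin{equation}\label{active}
\text{the index $p$ attains the maximum when }t_p\le t\le t_{p+2}.
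\end{equation}
Let $p_d$ be the smallest even integer with $p_d\ge d$, and define
\begin{equation}\label{beta}
s_d:=t_{p_d},\qquad s_*:=\min(s,s_d),\qquad \beta=\beta(s,d):=1/\Gamma(s_*).
\end{equation}
It follows from \eqref{active} that
$$\beta=\frac s{s+d}\quad\text{if }s\le6,\qquad\qquad \beta<\frac s{s+d}\quad\text{if }s>6 .$$

Our main results are the next two theorems.

\begin{theorem}\label{T:upper}
Let $s>0$, $m\ge1$, and let $k$ be $s$-admissible. Put
$$R:=n^{-\beta},\qquad h:=R^{1/s_*},\qquad g_n:=\max(R,\hat f_{n,h}).$$
Then for every $n\ge2$ and $f\in\bF^s(m)$,
$$
\bE D(f,g_n)\le cn^{-\beta}\begin{cases}1,&s<6,\\ \log^2n,&s=6,\\ \log n,&s>6,\end{cases}
\qquad
\bE H^2(f,g_n)\le cn^{-\beta}\begin{cases}1,&s\ne6,\\ \log n,&s=6.\end{cases}
$$
\end{theorem}

\begin{theorem}\label{T:lower}
Let $s>0$. There is $m_0=m_0(\cM,s)$ such that, for $m\ge m_0$, $A\ge1$ and $n\ge2$,
$$
\inf_{g\in\cR_n(A)}\ \sup_{f\in\bF^s(m)}\bE H^2(f,g)\ge c\begin{cases}(n\log n)^{-\beta},&\text{if $d$ is even and }s>s_d,\\ n^{-\beta},&\text{otherwise.}\end{cases}
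$$
The same bound holds for $D$.
\end{theorem}

They should be compared with the unrestricted minimax rate. That rate comes from the classical methods of \citet{Birge} and \citet{YB}, and we claim no novelty for it.

\begin{proposition}\label{P:minimax}
For every $s>0$ and $m\ge m_0$, the minimax risk over $\bF^s(m)$ among all estimators has exact order $n^{-s/(s+d)}$, both for $D$ and for $H^2$.
\end{proposition}

\begin{remark}
$(\alpha)$ In low dimensions,
\begin{gather*}
\beta(s,1)=\min\Big\{\frac s{s+1},\frac67\Big\},\qquad \beta(s,2)=\min\Big\{\frac s{s+2},\frac34\Big\},\\
\beta(s,3)=\min\Big\{\frac s{s+3},\frac{3s}{4s+3},\frac{15}{22}\Big\}.
\end{gather*}
In general the formula changes at $s=6,\frac{15}2,\frac{35}2,\dots,s_d$ and is constant afterwards. For even $d$ the final value is $(d+1)/(2d)$.

$(\beta)$ By \eqref{normalize}, the bounds for $D$ also hold for the probability density $g_n/\int g_n\,d\mu$. By \eqref{decay} we have $1\le\int g_n\,d\mu\le c$, so this density belongs to $\cR_n(A)$ for a fixed $A$.

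$(\gamma)$ Here is the heuristic behind \eqref{beta}. Let $\eps=1/(nh^d)$. Where $f$ is of order one, noise costs $\eps$, and where $f$ is tiny, bias costs $h^s$. Near the zeros of $f(y)=y_1^p$, the estimator has standard deviation $\sigma=(\eps h^p)^{1/2}$. This exceeds $f$ on a strip of width $\sigma^{1/p}$, at a cost of $\sigma^{1+1/p}=(\eps h^p)^{1/\gamma_p}$. The minimax rate needs $\eps\approx h^s$. A double zero then costs $h^{3(s+2)/4}$, which is at most $h^s$ exactly when $s\le6$.

$(\delta)$ We do not determine all the logarithmic factors. In particular, at $s=6$ optimality is proved only up to such a factor. Also, $T$ is non-random in Definition \ref{D:rect}, so Theorem \ref{T:lower} does not cover bandwidths selected from the same sample.
\end{remark}

The variance of $\hat f_{n,h}(x)$ is governed by the local average
$$\bar f(x):=\int_\cM h^{-d}\big(1+\rho(x,y)/h\big)^{-2\tau}f(y)\,d\mu(y),$$
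while the error that the loss tolerates is governed by $f(x)$. We prove Theorem \ref{T:upper} in two steps. First we measure the set where $\bar f$ is much larger than $f$, and then we bound the risk at each point.

\subsection{Estimation of the set of near-zeros}
We use van der Corput's sublevel set lemma; see \citet{CCW}. If $G\in C^p(J)$ and $|G^{(p)}|\ge B>0$ on an interval $J$, then
\begin{equation}\label{vdC}
|\{t\in J:|G(t)|\le a\}|\le c_p(a/B)^{1/p}.
\end{equation}
We count the relevant intervals by local polynomial approximation, as in the quantitative Sard theorem of \citet{Yomdin}. Put $\theta_p:=1/(s-p)$ for $p<s$, and $\theta_p:=1$ for $p=s$.

\begin{proposition}\label{P:zeros}
There are constants $C_0,C_1\ge1$ such that, for $f\in\bF^s(m)$, $0<h\le1$, $a\ge h^s$ and $b\ge C_0a$,
$$\mu\{f\le a,\ \bar f\ge b\}\le c\sum_{2\le p\le s}\Big(\frac ab\Big)^{1/p}\Big(\frac{h^s}b\Big)^{\theta_p}.$$
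The sum is over even $p$, and a term with $p<s$ is omitted when $b>C_1h^p$.
\end{proposition}

\begin{proof}
Take a finite smooth partition of unity $\{\chi_i\}$, with $\chi_i$ compactly supported in a bounded chart $U_i$ on which $\rho$ and $\mu$ are comparable with their Euclidean counterparts. Put $F_i=\chi_if$, so that $\bar f=\sum_i\bar F_i$. Outside $U_i$ we have $\bar F_i\le ch^{2\tau-d}\le ca$. Hence, if $C_0$ is large, each point $x$ of our set lies in some $U_i$ with
$$F_i(x)\le a,\qquad \bar F_i(x)\ge cb.$$
Fix $i$ and regard $F=F_i$ as a non-negative, compactly supported function on $\bR^d$. It is bounded in $C_*^s$ by (iii). Let $G$ be as in \eqref{mollify}. Then $|G(x)|\le ca$.

Non-negativity lets us remove the odd Taylor coefficients. For every $y\in\bR^d$,
\begin{align*}
F(x+y)&\le F(x+y)+F(x-y)\le G(x+y)+G(x-y)+ch^s\\
&\le ca+c\sum_{2\le p\le s}|y|^p|\nabla^pG(x)|+ch^s(|y|/h)^{q+1}.
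\end{align*}
We integrate against $h^{-d}(1+|y|/h)^{-2\tau}dy$. Since $2\tau>d+q+1$, this gives
$$b\le ca+c\sum_{2\le p\le s}h^p|\nabla^pG(x)|.$$
For large $C_0$ the first term on the right is at most $b/2$. A homogeneous polynomial of degree at most $s$ is determined by its values on a fixed finite set of unit vectors. So, for some even $p\in[2,s]$ and some vector $v$ of this set, $x$ belongs to
$$E:=\{|G|\le ca,\ |\partial_v^pG|\ge B\},\qquad B:=cb\,h^{-p}.$$
The set $E$ lies in a fixed ball. By Fubini's theorem, it suffices to bound its length on each chord of that ball parallel to $v$.

Let $p<s$. Then $\partial_v^pG$ is bounded in $C_*^{s-p}$. In particular $E$ is empty unless $B\le c$, that is, unless $b\le C_1h^p$. By (i), we can cut the chord into at most $cB^{-1/(s-p)}$ intervals, on each of which $\partial_v^pG$ is within $B/4$ of a polynomial $P$ of degree at most $s$. In each of them, the set $\{|P|\ge3B/4\}$ contains the points of $E$. It consists of a bounded number of intervals, and $|\partial_v^pG|\ge B/2$ on these. By \eqref{vdC}, the length of $E$ on the chord is at most
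$$c\Big(\frac aB\Big)^{1/p}B^{-1/(s-p)}=c\Big(\frac ab\Big)^{1/p}\Big(\frac{h^s}b\Big)^{1/(s-p)}.$$

Let $p=s$. By \eqref{mollify}, $\partial_v^pG$ has Lipschitz constant at most $c/h$. Its support is bounded, so $E$ is empty unless $Bh\le c$. The same argument applies with constant polynomials and at most $c/(Bh)$ intervals. It gives the bound $c(a/B)^{1/p}/(Bh)=c(a/b)^{1/p}h^s/b$.
\end{proof}

\subsection{Estimation of the risk at a point}

\begin{proposition}\label{P:point}
Let $f\in\bF^s(m)$, $0<h\le1$, $\eps:=1/(nh^d)$ and $R\ge\max(\eps,h^s)$. Put $g:=\max(R,\hat f_{n,h})$ and $f_R:=f+R$. At every point where $\bar f\le4C_0f_R$, we have $\bE\psi(f,g)\le cR$. At every other point,
$$\bE(\sqrt f-\sqrt g)^2\le cR+cV,\qquad \bE\psi(f,g)\le cR+cV\log(\bar f/R),$$
where $V:=\min\{(\eps\bar f)^{1/2},\ \eps\bar f/f_R\}$.
\end{proposition}

\begin{proof}
Fix the point and put $\xi:=\hat f_{n,h}-\bE\hat f_{n,h}$. By \eqref{decay}, $\xi$ is a sum of independent centred variables bounded by $c\eps$, and
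\begin{equation}\label{moments}
\bE\xi^2\le c\eps\bar f,\qquad \bE\xi^4\le c\eps^2\bar f^{\,2}+c\eps^3\bar f.
\end{equation}
By \eqref{bias}, there is a constant $C$ such that
\begin{equation}\label{only}
g\ge R,\qquad |g-f|\le|\xi|+CR.
\end{equation}
Put $\Lambda:=\min(|\xi|,\xi^2/f_R)$, so that $\bE\Lambda\le cV$. Separating the cases $|\xi|\le R$ and $|\xi|>R$, we get
\begin{equation}\label{Hpoint}
(\sqrt f-\sqrt g)^2\le\min\{|f-g|,\ (f-g)^2/f_R\}\le cR+c\Lambda .
\end{equation}
This proves the Hellinger bound.

If $g\ge f/2$, then $g\ge|f-g|$ and $g\ge f_R/3$. By \eqref{psi}, $\psi(f,g)$ is then at most three times the middle term of \eqref{Hpoint}. If $g<f/2$, then $\psi(f,g)\le f\log(f/R)$. This is at most $cR$ unless $f>4CR$, in which case $|\xi|\ge f/4\ge f_R/8$. Therefore
\begin{equation}\label{Dpoint}
\psi(f,g)\le cR+c\Lambda+f_R\log(f_R/R)\,\mathbf 1\{|\xi|\ge f_R/8\}.
\end{equation}

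Suppose that $\bar f\le4C_0f_R$. Then $\bE\Lambda\le c\eps\le cR$, and the fourth moment in \eqref{moments} gives $\bP(|\xi|\ge f_R/8)\le c(R/f_R)^2$. So the right side of \eqref{Dpoint} has expectation at most $cR$.

At the other points we use $f_R\mathbf 1\{|\xi|\ge f_R/8\}\le64\Lambda$ and $\bar f\ge4f_R\ge4R$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T:upper}]
We have $h^s\le R$ and $\eps=R^{\Gamma(s_*)-d/s_*}$. By the definition of $\Gamma$,
\begin{equation}\label{budget}
\eps h^p\le R^{\gamma_p}\qquad\text{for } p=0,2,4,\dots.
\end{equation}
In particular $\eps\le R$, so Proposition \ref{P:point} applies. It remains to integrate $V$ and $V\log(\bar f/R)$ over the set $\{\bar f>4C_0f_R\}$.

Split this set into the pieces on which $a/2<f_R\le a$ and $b\le\bar f<2b$, where $a,b\in\{R,2R,4R,\dots\}$. A non-empty piece has $b\ge C_0a$, so Proposition \ref{P:zeros} bounds its measure. The sum over $a$ is geometric on both sides of $a=(\eps b)^{1/2}$, and therefore
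$$\sum_a\min\Big\{(\eps b)^{1/2},\frac{\eps b}a\Big\}\Big(\frac ab\Big)^{1/p}\Big(\frac{h^s}b\Big)^{\theta_p}\le c\,\Phi_p(b),$$
where
$$\Phi_p(b):=\eps^{\frac{p+1}{2p}}\,b^{\frac{p-1}{2p}}\Big(\frac{h^s}b\Big)^{\theta_p}=\Phi_p(R)\Big(\frac bR\Big)^{\alpha_p},\qquad \alpha_p:=\frac{p-1}{2p}-\theta_p.$$
We conclude that
\begin{align*}
\bE H^2(f,g_n)&\le cR+c\sum_{2\le p\le s}\sum_b\Phi_p(b),\\
\bE D(f,g_n)&\le cR+c\sum_{2\le p\le s}\sum_b\Phi_p(b)\log(b/R),
\end{align*}
with $b\le C_1h^p$ when $p<s$. By \eqref{budget}, the values at the ends of the range satisfy
$$\Phi_p(R)=R\Big(\frac\eps R\Big)^{1/\gamma_p}\Big(\frac{h^s}R\Big)^{\theta_p}\le R,\qquad
\Phi_p(h^p)=(\eps h^p)^{1/\gamma_p}\le R\quad(p<s).$$

If $\alpha_p<0$, both sums over $b$ are at most $cR$. This is always the case for $p=s$. It is also the case for every $p<s$ when $s<6$, since then $\alpha_2<\frac14-\frac14$ and $\alpha_4<\frac38-\frac12$. This proves the theorem for $s<6$.

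If $\alpha_p>0$, then $\sum_b\Phi_p(b)\le c\Phi_p(h^p)\le cR$. If $\alpha_p=0$, then $\sum_b\Phi_p(b)\le c\Phi_p(R)\log n\le cR\log n$. For $s>6$ this logarithm can be dropped, because $\Phi_p(R)/R$ is at most a positive power of $R$. Indeed, either $s_*<s$ and $h^s/R=R^{s/s_*-1}$, or $s_*=s$ and \eqref{budget} with $p=2$ gives $\eps/R\le R^{1/3-2/s}$.

This proves the bounds for $H^2$. Those for $D$ follow, since $\log(b/R)\le c\log n$ when $b\le C_1h^p$.
\end{proof}

\section{Lower bounds}\label{S:lower}

\subsection{Test densities}
Choose a small chart $U$, with $\mu(\overline U)\le1/3$, whose coordinates cover $[0,2]^d$ and in which $d\mu=\kappa\,dy$ for a constant $\kappa$. To obtain one, replace the first coordinate of any chart by a primitive of the volume density in that variable, and then dilate.

Fix $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,2]^d$. Fix also a smooth density $\chi_1$ that vanishes on $U$ and on a non-empty open set $O$ disjoint from $U$. For smooth $u:\bR^d\to[0,3]$, define the density
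$$f_u:=\chi u+\Big(1-\int_\cM\chi u\,d\mu\Big)\chi_1.$$
It equals $u$ on $[0,2]^d$ and vanishes on $O$.

Let $1/r\ge2$ be an integer, and put $\lambda:=r^s$ and $\lambda_p:=\lambda^{p/(p+1)}$ for $p\ge2$. Divide $Q:=[0,1)^d$ into cubes $I$ of side $r$. Fix $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1$, $\int\varphi=0$ and $|\{\varphi=1\}|\ge1/3$. Let $\varphi_I$ be its copy on $I$, of the same height. We use three types of functions:
\begin{align*}
\text{(a)}\quad&u_\omega=\lambda\Big(2+\sum_I\omega_I\varphi_I\Big),&&\omega_I\in\{0,1\};\\
\text{(b)}\quad&u\equiv1;\\
\text{(c)}\quad&u_{p,j,z}(y)=\lambda_p+\sin^p\big(\pi(y_j-z)\big),&&2\le p\le p_d,\ \ 1\le j\le d,\ \ z\in\bR.
\end{align*}
All the corresponding densities lie in $\bF^s(m_0)$ for some $m_0=m_0(\cM,s)$. For (b) and (c), each derivative is uniformly bounded. For (a), write $f_{u_\omega}=f_{2\lambda}+\lambda\sum_I\omega_I\varphi_I$ and apply (iv) to the second term.

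\begin{proof}[Proof of Proposition \ref{P:minimax}]
Let $1/r$ be the smallest integer that is at least $n^{1/(s+d)}$. Changing one coordinate $\omega_I$ changes $f_{u_\omega}$ only on $I$. The two densities have squared Hellinger distance at least $c\lambda r^d$ and divergence at most $\kappa\lambda r^d\le1/n$. There are $r^{-d}$ cubes, so Assouad's lemma \citep[Section 2.7]{Tsybakov} bounds the minimax Hellinger risk below by $c\lambda\ge cn^{-s/(s+d)}$.

For the upper bound, take a $\delta$-net $f_1,\dots,f_J$ as in (iii) and put $q_j:=(f_j+\delta)/(1+\delta)$. If $\|f-f_j\|_\infty\le\delta$, then $D(f,q_j)\le\log(1+\delta)\le\delta$. The progressive mixture estimator of \citet{YB} has risk at most
$$\min_jD(f,q_j)+\frac{\log J}{n}\le\delta+\frac{c\delta^{-d/s}}n.$$
Take $\delta=n^{-s/(s+d)}$.
\end{proof}

\subsection{The lower bound for rectified linear estimators}
The kernel $T$ need not have any moments, and rectification hides its large negative values. We therefore work with truncated moments. The next lemma is a classical characteristic function estimate; compare \citet{Petrov}.

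\begin{lemma}\label{L:cf}
Let $Y_1,\dots,Y_n$ be independent and identically distributed, and let $t>0$. If $\bP(|\sum_iY_i|\le t)\ge7/8$, then $n\,\bE\min(Y_1^2,t^2)\le ct^2$ with an absolute constant $c$.
\end{lemma}

\begin{proof}
Let $\Psi(\theta)=\bE e^{i\theta Y_1}$. For $|\theta|\le1/(4t)$ we have $|1-\Psi(\theta)^n|\le\frac14+\frac28=\frac12$. By continuity, $\Psi=\exp(n^{-1}\operatorname{Log}\Psi^n)$ on this interval, and $|\operatorname{Log}\Psi^n|\le\log2$. Hence $|1-\Psi|\le2^{1/n}-1\le1/n$. Now average the real part of $1-\Psi$ over the interval and use $1-(\sin v)/v\ge c\min(v^2,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Let $g\in\cR_n(A)$, and let $R$ now denote its maximal Hellinger risk over $\bF^s(m)$. By Proposition \ref{P:minimax}, $R>0$. Let $B$ be a large constant, to be fixed in Step 2. We may assume that $BR\le2^{-s}$, since otherwise there is nothing to prove. Choose $r$ so that
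$$BR\le\lambda\le2^sBR.$$

\emph{Step 1: Choice of a point.} For $x\in Q$ put $x':=x+(1,0,\dots,0)$ and
$$\cE_u(x):=\bE_{f_u}\Big[\big(\sqrt{g(x)}-\sqrt{u(x)}\big)^2+\big(\sqrt{g(x')}-\sqrt{u(x')}\big)^2+\frac\eta Z\Big].$$
Since $g\ge\eta/Z$ and $f_u=0$ on $O$, we have $\bE_{f_u}(\eta/Z)\le R/\mu(O)$. Thus $\int_Q\cE_u\,dx\le cR$ for every test function $u$. The points at which some $\varphi_I$ equals one fill at least a third of $Q$. So there are a cube $I$ and a point $x\in I$ with $\varphi_I(x)=1$ and
$$\operatorname{Ave}_\omega\cE_{u_\omega}(x)+\cE_1(x)+\sum_{p,j}\int_0^1\cE_{u_{p,j,z}}(x)\,dz\le C_2R,$$
where $C_2$ does not depend on $B$. We fix $x$ and $I$, and select finitely many test functions.

Of type (a), we select a pair $u^0,u^1$ whose indices agree except that $\omega_I=0$ and $\omega_I=1$ respectively, and for which $\cE_{u^0}(x)+\cE_{u^1}(x)\le2C_2R$. We also select $u\equiv1$. The functions of type (c) have period one in $z$. Hence, for each $p$ and $j$, we can select $z$ with
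\begin{equation}\label{zchoice}
|z-x_j|\le\tfrac12\lambda_p^{1/p},\qquad \cE_{u_{p,j,z}}(x)\le C_2R\lambda_p^{-1/p}.
\end{equation}
Put $\lambda(u):=\lambda$ for types (a) and (b), and $\lambda(u):=\lambda_p$ for type (c). Since $\lambda\lambda_p^{-1/p}=\lambda_p$, every selected function satisfies
$$\cE_u(x)\le2C_2\lambda(u)/B,\qquad u(x)\ge\lambda(u),\qquad u(x')\ge\lambda(u).$$

\emph{Step 2: Removal of the rectification.} Put $\delta:=1/(48A^2)$ and $B:=16C_2/\delta^2$. By Markov's inequality, under each selected $f_u$, the bracket in the definition of $\cE_u(x)$ is at most $\delta^2\lambda(u)$ with probability at least $7/8$. On this event, at both $x$ and $x'$,
$$g\ge(1-\delta)^2\lambda(u)>\eta/Z,\qquad |g-u|\le3\delta\sqrt{\lambda(u)\,u}.$$
So the floor is inactive at both points, and the shift cancels in the difference:
$$Z\big(g(x)-g(x')\big)=W:=\sum_{i=1}^nw(X_i),\qquad w:=\frac{T(x,\cdot)-T(x',\cdot)}n.$$

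Now $u^0(x)=u^0(x')=u^1(x')=2\lambda$ and $u^1(x)=3\lambda$. For type (c), periodicity and \eqref{zchoice} give $u(x)=u(x')\le c\lambda_p$. Consequently, each of the following holds with probability at least $7/8$:
\begin{gather}
|W|\le\frac\lambda{4A}\ \text{ under }f_{u^0},\qquad W\ge\frac{3\lambda}{4A}\ \text{ under }f_{u^1},\label{separate}\\
|W|\le c\lambda^{\gamma_0/2}\ \text{ for type (b)},\qquad |W|\le c\lambda^{\gamma_p/2}\ \text{ for type (c)}.\label{concentrate}
\end{gather}

\emph{Step 3: The kernel has mass near $x$.} Put $K:=n\min(|w|,\lambda)$. Draw $n$ independent pairs $(X_i^0,X_i^1)$ from a maximal coupling of $f_{u^0}$ and $f_{u^1}$, and let $W^0,W^1$ be the corresponding sums. By \eqref{separate}, $|W^1-W^0|\ge\lambda/(2A)$ with probability at least $3/4$. The function $t\mapsto\min(|t|,\lambda)$ is subadditive, and only pairs with $X_i^0\ne X_i^1$ contribute to $W^1-W^0$. Therefore
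$$\frac{3\lambda}{8A}\le\bE\min(|W^1-W^0|,\lambda)\le\int_\cM K\,|f_{u^1}-f_{u^0}|\,d\mu .$$
Since $f_{u^1}-f_{u^0}=\lambda\varphi_I$, we obtain
\begin{equation}\label{mass}
\int_IK\,dy\ge c.
\end{equation}

\emph{Step 4: The kernel has small weighted norms.} We apply Lemma \ref{L:cf} to \eqref{concentrate}, where we may assume that $c\lambda^{\gamma_p/2}\ge\lambda$. This gives $\int_IK^2u\,dy\le cn\lambda^{\gamma_p}$ for the selected functions of type (c), and for type (b) with $p=0$. For $y\in I$ we have $|y_j-x_j|\le1/2$, so \eqref{zchoice} yields
$$2|y_j-x_j|\le|\sin\pi(y_j-x_j)|\le|\sin\pi(y_j-z)|+\tfrac\pi2\lambda_p^{1/p}.$$
Thus $u_{p,j,z}(y)\ge c|y_j-x_j|^p$ on $I$. Summing over $j$, we get
\begin{equation}\label{weights}
\int_IK(y)^2\,|y-x|_\infty^p\,dy\le cn\lambda^{\gamma_p},\qquad p=0,2,\dots,p_d.
\end{equation}

\emph{Step 5: Conclusion.} Put $\Omega(\varrho):=\max_{0\le p\le p_d}\lambda^{-\gamma_p}\varrho^p$. By \eqref{mass}, \eqref{weights} and the Cauchy--Schwarz inequality,
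$$1\le cn\int_I\frac{dy}{\Omega(|y-x|_\infty)}\le cn\int_0^r\frac{\varrho^{d-1}}{\Omega(\varrho)}\,d\varrho .$$
The substitution $\varrho=\lambda^v$ turns the last integral into
\begin{equation}\label{final}
\log(1/\lambda)\int_{1/s}^\infty\lambda^{\Theta(v)}dv,\qquad \Theta(v):=\max_{0\le p\le p_d}\{\gamma_p+(d-p)v\}.
\end{equation}
By \eqref{active}, $\Theta(1/s_*)=1/\beta$. For $v>1/s_*$ the maximum is attained at an index $p<d$, so $\Theta$ has slope at least one. This range contributes at most $\lambda^{1/\beta}$ to \eqref{final}.

The range $1/s\le v<1/s_*$ is present only if $s>s_d$. There,
$$\Theta(v)=1/\beta+(p_d-d)(1/s_d-v).$$
It contributes at most $\lambda^{1/\beta}$ if $d$ is odd, and at most $\lambda^{1/\beta}\log(1/\lambda)$ if $d$ is even.

If $d$ is even and $s>s_d$, we have shown that $1\le cn\lambda^{1/\beta}\log(1/\lambda)$. This forces $\log(1/\lambda)\le c\log n$, and then $\lambda\ge c(n\log n)^{-\beta}$. In all other cases $\lambda\ge cn^{-\beta}$. Since $R\ge c\lambda$ and $D\ge H^2$, the theorem follows.
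\end{proof}

\section{Rectified estimators on the sphere}\label{S:sphere}

Let $\cM=\bS^2$. With our normalization of $\mu$, the estimator used for the earthquake data in \citet{CGW} has the form
$$g(x)=\max\Big\{\eta,\ \frac1n\sum_{i=1}^n\sum_{\nu=0}^N\frac{(2\nu+1)\,P_\nu(\langle x,X_i\rangle)}{1+\big(h\sqrt{\nu(\nu+1)}\big)^{\sigma}}\Big\},$$
where $P_\nu$ are the Legendre polynomials. The symbol $(1+t^\sigma)^{-1}$ is $s$-admissible for every integer $\sigma>s+5$. Our results have three consequences for the worst-case log-loss of this estimator.

\smallskip
$(\alpha)$ \emph{Optimal tuning.} For $s<6$, the minimax rate $n^{-s/(s+2)}$ is attained with
$$h=n^{-1/(s+2)},\qquad \eta=h^s,\qquad N\ge h^{-(\sigma+s)/(\sigma-2)}.$$
Indeed, since $|P_\nu|\le1$, truncation changes the series by at most $ch^{-\sigma}N^{2-\sigma}\le c\eta$. The proof of Theorem \ref{T:upper} uses the estimator only through \eqref{only}, which therefore remains valid.

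\smallskip
$(\beta)$ \emph{The pointwise bandwidth oversmooths.} Here $K\le ch^{-2}$ for $0<h\le1$, so \eqref{mass} gives $r\ge ch$. The maximal risk is therefore at least $ch^s$, whatever the floor and the truncation. With the bandwidth $h=n^{-1/(2s+2)}$ designed for the mean squared error, it is at least $cn^{-s/(2s+2)}$.

\smallskip
$(\gamma)$ \emph{Saturation.} For $s>6$ and $m\ge m_0$,
$$c\,(n\log n)^{-3/4}\le\inf_{g\in\cR_n(A)}\ \sup_{f\in\bF^s(m)}\bE D(f,g)\le c\,n^{-3/4}\log n .$$
No choice of symbol, bandwidth or truncation made in advance improves the exponent $3/4$, although the minimax exponent $s/(s+2)$ tends to one as $s\to\infty$.

\begin{thebibliography}{99}

\bibitem[Birg\'e(1986)]{Birge}
Birg\'e, L. (1986), `On estimating a density using Hellinger distance and some other strange facts', \textit{Probability Theory and Related Fields}, 71, 271--291.

\bibitem[Carbery et al.(1999)]{CCW}
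Carbery, A., Christ, M., and Wright, J. (1999), `Multidimensional van der Corput and sublevel set estimates', \textit{Journal of the American Mathematical Society}, 12, 981--1015.

\bibitem[Cleanthous et al.(2020)]{CGKPP}
Cleanthous, G., Georgiadis, A. G., Kerkyacharian, G., Petrushev, P., and Picard, D. (2020), `Kernel and wavelet density estimators on manifolds and more general metric spaces', \textit{Bernoulli}, 26, 1832--1862.

\bibitem[Cleanthous et al.(2023)]{CGW}
Cleanthous, G., Georgiadis, A. G., and White, P. A. (2023), `Pointwise density estimation on metric spaces and applications in seismology', arXiv:2304.00085.

\bibitem[Donoho et al.(1996)]{DJKP}
Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1996), `Density estimation by wavelet thresholding', \textit{The Annals of Statistics}, 24, 508--539.

\bibitem[Edmunds and Triebel(1996)]{ET}
Edmunds, D. E., and Triebel, H. (1996), \textit{Function Spaces, Entropy Numbers, Differential Operators}, Cambridge University Press.

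\bibitem[Gajek(1986)]{Gajek}
Gajek, L. (1986), `On improving density estimators which are not bona fide functions', \textit{The Annals of Statistics}, 14, 1612--1618.

\bibitem[Georgiadis and Percival(2025)]{GP}
Georgiadis, A. G., and Percival, A. P. (2025), `Rate-optimal and computationally efficient nonparametric estimation on the circle and the sphere', arXiv:2511.13664.

\bibitem[Glad et al.(2003)]{GHU}
Glad, I. K., Hjort, N. L., and Ushakov, N. G. (2003), `Correction of density estimators that are not densities', \textit{Scandinavian Journal of Statistics}, 30, 415--427.

\bibitem[Hall(1987)]{Hall}
Hall, P. (1987), `On Kullback--Leibler loss and density estimation', \textit{The Annals of Statistics}, 15, 1491--1519.

\bibitem[Hall and Murison(1993)]{HM}
Hall, P., and Murison, R. D. (1993), `Correcting the negativity of high-order kernel density estimators', \textit{Journal of Multivariate Analysis}, 47, 103--122.

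\bibitem[Han et al.(2020)]{HJWW}
Han, Y., Jiao, J., Weissman, T., and Wu, Y. (2020), `Optimal rates of entropy estimation over Lipschitz balls', \textit{The Annals of Statistics}, 48, 3228--3250.

\bibitem[Klopp and Noskov(2026)]{KN}
Klopp, O., and Noskov, F. (2026), `Density estimation on compact manifolds under intrinsic spectral block variation', arXiv:2608.12637.

\bibitem[Patschkowski and Rohde(2016)]{PR}
Patschkowski, T., and Rohde, A. (2016), `Adaptation to lowest density regions with application to support recovery', \textit{The Annals of Statistics}, 44, 255--287.

\bibitem[Petrov(1995)]{Petrov}
Petrov, V. V. (1995), \textit{Limit Theorems of Probability Theory}, Oxford University Press.

\bibitem[Ray and Schmidt-Hieber(2017)]{RSH}
Ray, K., and Schmidt-Hieber, J. (2017), `A regularity class for the roots of nonnegative functions', \textit{Annali di Matematica Pura ed Applicata}, 196, 2091--2103.

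\bibitem[Seeley(1967)]{Seeley}
Seeley, R. T. (1967), `Complex powers of an elliptic operator', \textit{Proceedings of Symposia in Pure Mathematics}, 10, 288--307.

\bibitem[Taylor(2011)]{Taylor}
Taylor, M. E. (2011), \textit{Partial Differential Equations III}, second edition, Springer.

\bibitem[Triebel(1992)]{Triebel}
Triebel, H. (1992), \textit{Theory of Function Spaces II}, Birkh\"auser.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. (2009), \textit{Introduction to Nonparametric Estimation}, Springer.

\bibitem[Yang and Barron(1999)]{YB}
Yang, Y., and Barron, A. (1999), `Information-theoretic determination of minimax rates of convergence', \textit{The Annals of Statistics}, 27, 1564--1599.

\bibitem[Yomdin(1983)]{Yomdin}
Yomdin, Y. (1983), `The geometry of critical and near-critical values of differentiable mappings', \textit{Mathematische Annalen}, 264, 495--515.

\end{thebibliography}
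\end{document}
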